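\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{What the Cut-Set Bound Misses in Generating Dependent Random Variables Over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a network of $m$ nodes, without observations or common randomness, that communicate in order to produce i.i.d.\ copies of $(Y^{(1)},\dots,Y^{(m)})\sim q$. Merging the nodes into two supernodes, or more generally into $j$, gives an outer bound on the rates. We ask how much this reduction loses when all the merged problems are solved exactly. For fixed $2\le j<m$ and $k$-bit outputs, the worst-case loss in sum rate is $(m-j)k-O(\log k)$. If the network may replace $q$ by any distribution within total variation distance $\eta$, the worst-case loss is still $(1-\eta)(m-j)k+o(k)$. A positive tolerance does, however, yield a guarantee that is free of the alphabet sizes. For fixed $m\ge3$, $0<\eta\le1/2$ and large $c$, the largest sum rate needed by a target that costs at most $c$ across every cut is $2^{\Theta(c/\eta)}$.
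\end{abstract}

\section{Introduction}
The purpose of communication in a network is sometimes to make the nodes behave in a jointly random way, with no message to be delivered \cite{CPC,Cuff}. Gohari and Anantharam \cite{GA} formulated this problem for $m$ nodes and proved bounds for two. One reason they give for studying two nodes is that each side of a cut can be merged into a supernode, so that a two-node converse applies to every network. Yassaee, Gohari and Aref \cite{YGA} later solved the two-node problem, and hence the strongest bound of this type is now known. We ask how much it says about the network, and whether solving the three-node or the $j$-node problem would help.

We take the simplest version of the model, in which the nodes observe nothing and node $i$ has to output i.i.d.\ copies of $Y^{(i)}$. The rate needed across a cut is then the Wyner common information \cite{Wyner} between its two sides.

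A small example shows that cuts can be misleading. Take three independent Bernoulli($p$) bits, $p\le1/2$, and condition on their not all being one. Two merged nodes need to alert the third only when both of their bits are one, so every cut costs $O(p^2\log\frac1p)$. When the three nodes are apart, every transcript must rule out a one at some node, and this costs $\Omega(p)$. One may object that this target is within $p^3$ of a product distribution, so that the difficulty vanishes once a small error in the target is tolerated.

Our main result is that the gap survives any tolerance below one, and is then as large as it could be. We construct targets with $k$-bit outputs for which every $j$-node problem can be solved exactly with $O(\log k)$ bits per letter. Yet, to first order, the network can do no better than to let $j$ nodes dictate the outputs of all the others, and to spend its tolerance on skipping letters. We also prove that with a positive tolerance the sum rate is at most exponential in the cost of the cuts. Throughout, $m$ is fixed, and the achievability results assume that there are no observations and that all links are available.

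Common information of several variables is studied in \cite{LXC}, and coordination over line networks in \cite{VKB}. For the transmission of correlated sources, bounds stronger than the cut-set bound appear in \cite{GYJ}. The closest earlier work that we know is by Draisma, Kushilevitz and Weinreb \cite{DKW}. Using Latin squares, they found three-party functions whose randomized and nondeterministic communication complexity is exponentially larger than that of every two-party reduction. Theorem \ref{T1} is a sharp form of this phenomenon for generation. Latin squares do not give Theorem \ref{T2}: the uniform distribution on such a square has expensive cuts, and the one on its complement is nearly a product. The other ideas that we borrow are credited where they are used.

Section \ref{S2} sets up the model. Sections \ref{S3} and \ref{S4} state the converse and achievability results. They are proved in Section \ref{S5}, with three steps left to the appendices.

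\section{Definitions}\label{S2}
Alphabets are finite, $\log$ is to base two, and $[N]=\{1,\dots,N\}$. We write $\|q-q'\|$ for the total variation distance, normalized to lie in $[0,1]$. A \emph{target} is a pmf $q$ of $Y=(Y^{(1)},\dots,Y^{(m)})$. It has \emph{$k$-bit outputs} if each alphabet has at most $2^k$ symbols.

The nodes have independent private randomness. A code of length $n$ is a finite schedule of point-to-point messages, each a function of its sender's randomness and of the messages that the sender has received. At the end, node $i$ computes $\widehat Y^{(i)}_{1:n}$ from the same data. The rates $(R_{il})$ are \emph{admissible} if there are codes of all large lengths such that the entropies of the messages from $i$ to $l$ add up to at most $nR_{il}$, and the distance between the law of $\widehat Y_{1:n}$ and $q^{\otimes n}$ tends to zero. Let $S(q)$ be the infimum of $\sum_{i,l}R_{il}$ over admissible rates. The sum rate with \emph{tolerance} $\eta$ is
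$$S_\eta(q)=\inf\{S(q'):\|q'-q\|\le\eta\}.$$

A random variable $U$ \emph{separates} $q$ if $Y^{(1)},\dots,Y^{(m)}$ are independent given $U$. The common information $C(q)$ is the least $I(U;Y)$ over such $U$. The nonnegative rank $\rk(q)$ is the least number of values of such a $U$. The standard converse, recalled in Appendix \ref{AA}, is
\begin{equation}\label{conv}
S(q)\ge C(q).
\end{equation}

For a partition $\pi$ of $[m]$ into $|\pi|$ blocks, $q^\pi$ denotes $q$ viewed as a target for $|\pi|$ supernodes. The rate from one supernode to another is the sum of the rates of the corresponding links. Let $\Cut_j(q)$ be the infimum of $\sum_{i,l}R_{il}$ over the rates that become admissible for $q^\pi$ whenever $|\pi|\le j$. This is the best bound on the sum rate that can be obtained from $j$-node problems, and
\begin{equation}\label{sandwich}
\max_{|\pi|\le j}S(q^\pi)\le \Cut_j(q)\le S(q).
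\end{equation}
For two nodes, the closure of the admissible region is $R_{12}+R_{21}\ge C(q)$ \cite{GA,YGA}. Thus $\Cut_2$ is the cut-set bound, and we call $C(q^\pi)$ the \emph{cost} of the cut $\pi$.

Suppose that every $q^\pi$ with $|\pi|\le j$ is separated by a variable of entropy at most $h$. The supernode containing node 1 can draw this variable and pass it along the path $1\to2\to\dots\to m$. Hence
\begin{equation}\label{path}
\Cut_j(q)\le(m-1)h.
\end{equation}

Lastly, $d_j(\sigma)$ is the number of nodes outside the $j$ largest blocks of a partition $\sigma$. For the partition into single nodes it equals $m-j$.

\section{Statement of the Results}\label{S3}
Fix $2\le j<m$. Implied constants may depend on $m$, and on $\epsilon$ where it appears.

\subsection{Converse results}
$\bullet$ \emph{The case of no tolerance:}
\begin{theorem}\label{T1}
For all large $k$ there is a target $q$ with $k$-bit outputs such that
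$$\Cut_j(q)=O(k^{-2}),\qquad S(q)\ge(m-j)k-O(\log k).$$
\end{theorem}

$\bullet$ \emph{The case of an arbitrary tolerance:}
\begin{theorem}\label{T2}
For every $\epsilon\in(0,1)$ there is a constant $K=K(m,\epsilon)$ such that, for all large $k$, some target $q$ with $k$-bit outputs has the following properties.
\begin{enumerate}
\item If $|\pi|\le j$, then $\rk(q^\pi)\le k^K$. In particular, $\Cut_j(q)\le(m-1)K\log k$.
\item If $|\sigma|>j$ and $\|q'-q\|\le\eta\le1-\epsilon$, then
$$C(q'^{\,\sigma})\ge(1-\eta-\epsilon)\,d_j(\sigma)\,k,\qquad \rk(q'^{\,\sigma})\ge 2^{d_j(\sigma)k}/k^K.$$
\end{enumerate}
Consequently $S_\eta(q)\ge(1-\eta-\epsilon)(m-j)k$ for every $\eta\in[0,1]$.
\end{theorem}

\emph{Discussion:} Let $m=3$. For each pair of nodes, give both ends a random string, and count the positions where the two strings agree. Call the three counts $x,y,z$. Tilting the distribution by $x$ or by $x(x-1)$ is cheap, since it amounts to planting one or two agreements. Tilting by $(x-1)^2$ is expensive, unless the two ends are merged. (This factor is familiar from lower bounds for the correlation polytope \cite{FMPTW,BP}.) We tilt by the symmetric polynomial
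$$(x-1)^2yz+\big(1+y(y-1)\big)xz+\big(1+z(z-1)\big)xy.$$
By symmetry, its one expensive factor can be placed on any of the three pairs. Every cut merges some pair, so no cut sees this factor. The proof shows that three separate nodes cannot avoid it, even approximately.

\begin{remark}
For $m=3$ and $N=2^k$, Theorem \ref{T2} gives an $N\times N\times N$ tensor of nonnegative rank at least $N/(\log N)^{O(1)}$ whose three flattenings have nonnegative rank $(\log N)^{O(1)}$. This is optimal up to the logarithmic factors, because conditioning on one of two merged coordinates gives $\rk(q)\le N\,\rk(q^\pi)$.
\end{remark}

\section{Achievability results}\label{S4}
The first result is elementary. It shows that the single target of Theorem \ref{T2} is extremal, up to $\epsilon$, for all partitions and tolerances at once.

\begin{theorem}\label{T3}
If $q$ has $k$-bit outputs, $|\sigma|>j$ and $\eta\in[0,1]$, then
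$$S_\eta(q^\sigma)\le(1-\eta)\big(\Cut_j(q)+d_j(\sigma)k\big)+m.$$
\end{theorem}

Theorem \ref{T1} rules out any bound on $S(q)$ in terms of the cuts and $m$ alone. With a positive tolerance there is one.

\begin{theorem}\label{T4}
Suppose that each of the $m$ cuts that isolate one node costs at most $c$. Then, for any finite alphabets and any $\eta\in(0,1]$,
$$S_\eta(q)\le 2^{12m(c+2)/\eta}.$$
\end{theorem}

\begin{corollary}\label{C1}
For fixed $\eta\in[0,1]$, the supremum of $S_\eta(q)-\Cut_j(q)$ over targets with $k$-bit outputs is $(1-\eta)(m-j)k+o(k)$. For $\eta=0$ the error term is $O(\log k)$.
\end{corollary}

\begin{corollary}\label{C2}
Fix $m\ge3$. There is a $c_0$ such that, for $c\ge c_0$ and $0<\eta\le1/2$, the supremum of $S_\eta(q)$ over targets whose cuts all cost at most $c$ is $2^{\Theta(c/\eta)}$. For $\eta=0$ this supremum is infinite for every $c>0$.
\end{corollary}

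We do not determine the constant in this exponent, or its dependence on $m$.

\section{Proofs}\label{S5}
We write $N=2^k$, and $k$ is always large.

\begin{IEEEproof}[Proof of Theorem \ref{T1}]
Let $p=k^{-3}$ and $L_0=k^5$. Take a random $m$-partite graph whose parts are copies of $[N]$, with independent edges of probability $p$. Two given sets of size $L_0$ in different parts have edge density outside $[p/2,2p]$ with probability at most $2\exp(-pL_0^2/8)=2\exp(-k^7/8)$. There are at most $m^22^{2k^6}$ such pairs of sets. Fix a graph with no exceptional pair. By averaging, the same density bounds hold for all larger sets.

A tuple $y\in[N]^m$ selects one vertex from each part. Let $q$ be uniform on the tuples that contain no clique of size $j+1$. At most a fraction $m^2p$ of all tuples contain an edge, so $H(Y)\ge mk-1$.

Let $|\pi|\le j$, and let $D$ be the set of tuples with no edge inside any block. This set is a product over the blocks. It lies in the support of $q$, because a clique of size $j+1$ has two vertices in one block. Put $U=*$ if $Y\in D$, and $U=Y$ otherwise. Then $U$ separates $q^\pi$. Since $q(D^c)\le m^2p$, we have $H(U)=O(p\log\frac1p+pk)=O(k^{-2})$. The first claim follows from \eqref{path}.

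Next, let $L=mL_0(2/p)^j$. We claim that any $j+1$ sets of size at least $L$, in different parts, span a clique with one vertex in each. For each set other than the first, fewer than $L_0$ vertices of the first set are adjacent to less than a fraction $p/2$ of it. So some vertex of the first set is adjacent to at least a fraction $p/2$ of every other set. Keep this vertex, restrict the other sets to its neighbors, and repeat. All sets retain at least $mL_0$ vertices during the $j$ steps, which proves the claim.

If $U$ separates $q$, the support of $Y$ given $U=u$ is a product set inside the support of $q$. At most $j$ of its sides have size $L$ or more. Hence $H(Y|U)\le jk+(m-j)\log L$, and $C(q)\ge(m-j)k-O(\log k)$. Now apply \eqref{conv}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T2}]
Put $r=\binom{j+1}{2}$ and $\delta=\epsilon/(10m2^m)$.

\emph{A polynomial and a statistic.} For a vector $x$ of $r$ nonnegative integers, let $\Pi_a=\prod_{b\ne a}x_b$ and
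$$f(x)=\sum_{a=1}^r(x_a-1)^2\,\Pi_a+(r-1)\prod_{b=1}^r x_b.$$
Since $(x_b-1)^2+x_b=1+x_b(x_b-1)$, we have for every $a$
\begin{equation}\label{ident}
f(x)=(x_a-1)^2\,\Pi_a+\sum_{b\ne a}\big(1+x_b(x_b-1)\big)\Pi_b.
\end{equation}
Let $w(0)=-1$, $w(1)=1$, and $w=0$ elsewhere. Put $\psi(x)=\prod_aw(x_a)\in[-1,1]$. Let $P=(P_1,\dots,P_r)$ have independent Poisson entries of mean one. For an integer $z\ge0$, the mean of $w(z+P_a)$ is $1/e$ if $z=1$ and zero otherwise. Therefore
\begin{equation}\label{shift}
\E\,\psi(z+P)\ge0\quad\text{for all }z\in\mathbb Z_{\ge0}^r.
\end{equation}
On the other hand, $\E[(P_a-1)^2w(P_a)]=-1/e$, $\E[P_aw(P_a)]=1/e$ and $\E f(P)=2r-1$. Thus
\begin{equation}\label{tilt}
\frac{\E[f(P)\psi(P)]}{\E f(P)}=-\kappa,\qquad\text{where }\kappa=\frac{e^{-r}}{2r-1}.
\end{equation}
Fix an integer $t$ with $\exp(-t\kappa^2/8)\le\delta/2$.

\emph{A distribution on long strings.} Let $\ell=k^3$. A \emph{group} is a set $T$ of $j+1$ nodes, and we number its pairs by $a\in[r]$. There are fewer than $2^m$ groups. For every group $T$, every $s\in[t]$ and every pair $a$ of $T$, each end of the pair holds a string in $[\ell]^\ell$. The \emph{counter} $x_{T,s,a}$ is the number of positions at which these two strings agree. Different counters use different strings. The strings of node $i$ together form a point $\omega_i$ of $\Omega=[\ell]^{D}$, where $D=\ell tj\binom{m-1}{j}$. With $x_{T,s}=(x_{T,s,a})_{a\in[r]}$, define on $\Omega^m$
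$$F=\prod_{T,s}f(x_{T,s}),\qquad E_T=\Big\{\frac1t\sum_{s=1}^t\psi(x_{T,s})\le-\frac\kappa2\Big\},\qquad E=\bigcap_TE_T.$$
We have $0\le F\le F_{\max}=k^{O(1)}$, and $E_T$ depends only on $(\omega_i)_{i\in T}$.

Under the uniform distribution on $\Omega^m$, the counters are independent Binomial$(\ell,1/\ell)$ variables. Each factor of $F$ has mean $2r-1-r/\ell$, so $\E F\ge2$. Under the distribution proportional to $F$, the vectors $x_{T,s}$ are still independent, and by \eqref{tilt} the mean of $\psi(x_{T,s})$ tends to $-\kappa$. Hoeffding's inequality and a union bound give
\begin{equation}\label{likely}
\E[F\mathbf 1_{E^c}]\le(2^m-1)\,\delta\;\E F.
\end{equation}
In Appendix \ref{AB} we deduce from \eqref{shift} that $E_T$ is unlikely on every large product set:
\begin{itemize}
\item[(B)] If the $\omega_i$, $i\in T$, are independent and uniform on sets $A_i\subseteq\Omega$ with $|A_i|\ge2^{-k-1}|\Omega|$, then $\Pr(E_T)\le\delta$.
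\end{itemize}

\emph{Reduction to $k$-bit outputs.} Choose maps $g_1,\dots,g_m:[N]\to\Omega$ uniformly and independently, and write $g(y)=(g_1(y^{(1)}),\dots,g_m(y^{(m)}))$. Let $L=\ell^3$. In Appendix \ref{AC} we show that, with probability tending to one, the following holds for every group $T$:
\begin{itemize}
\item[(C)] If the $y^{(i)}$, $i\in T$, are independent and uniform on subsets of $[N]$ of size $L$, then $\Pr(g(y)\in E_T)\le4m\delta$.
\end{itemize}
For $G=F$ and for $G=F\mathbf 1_{E^c}$, the average of $G(g(y))$ over $y\in[N]^m$ has mean $\E G$. Its variance is at most $mF_{\max}^2/N=o(1)$, because tuples that differ in every coordinate give independent terms. In view of \eqref{likely}, we can fix $g$ so that (C) holds and the pmf $q(y)\propto F(g(y))$ satisfies
\begin{equation}\label{qprop}
\max_yq(y)\le F_{\max}N^{-m},\qquad q\{y:g(y)\notin E\}\le2^m\delta.
\end{equation}
This $q$ is the target.

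\emph{Part 1.} Let $|\pi|\le j$. Call a function \emph{simple} if it is a product of nonnegative functions, one for each block. A counter is a sum of $\ell^2$ simple functions, indexed by a position and by the common symbol there. For a counter $x$, the quantity $x(x-1)$ counts ordered pairs of distinct agreeing positions, so it is a sum of at most $\ell^4$ simple functions. Every group has a pair $a$ inside one block, and for that pair $(x_{T,s,a}-1)^2$ is itself simple. By \eqref{ident}, each of the $O(1)$ factors of $F$ is a sum of $k^{O(1)}$ simple functions. The same is then true of $F$, and of $q$. Normalizing the summands gives $\rk(q^\pi)\le k^{O(1)}$, and \eqref{path} bounds $\Cut_j(q)$.

\emph{Part 2.} Let $Y\sim q'$, let $U$ separate $q'^{\,\sigma}$, and put $d=d_j(\sigma)\ge1$. Define
$$\mathcal G=\{y:\ g(y)\in E,\ q'(y)\le q(y)/\delta\}.$$
The set where $q'>q/\delta$ has $q$-probability at most $\delta$. Hence, by \eqref{qprop},
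\begin{equation}\label{good}
q'(\mathcal G)\ge q(\mathcal G)-\eta\ge1-\eta-(2^m+1)\delta.
\end{equation}
Call node $i$ \emph{light} at $(u,y)$ if $\Pr(Y^{(i)}=y^{(i)}|U=u)\le1/L$. Let $\mathcal H_u$ be the set of $y$ whose light nodes meet at most $j$ blocks of $\sigma$. Such a $y$ has at most $m-d$ light nodes, and each node has fewer than $L$ values at which it is not light. So $|\mathcal H_u|\le2^mL^mN^{m-d}$, and for every $u$
\begin{equation}\label{small}
q'(\mathcal G\cap\mathcal H_u)\le\beta:=2^mL^mF_{\max}\,\delta^{-1}N^{-d}=k^{O(1)}2^{-dk}.
\end{equation}

If $Y\notin\mathcal H_U$, some group $T$ consists of light nodes from different blocks. The outputs of nodes in different blocks are independent given $U=u$. The conditional law of each, restricted to its light values, is dominated by a pmf on $[N]$ with all masses at most $1/L$. Any such pmf is a mixture of uniform pmfs on sets of size $L$. Therefore (C) and a union bound over $T$ give
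$$\Pr\big(g(Y)\in E,\ Y\notin\mathcal H_U\big)\le2^m\cdot4m\delta.$$
Combining this with \eqref{good} and the choice of $\delta$, we get
$$\alpha:=\Pr(Y\in\mathcal G\cap\mathcal H_U)\ge1-\eta-\epsilon/2\ge\epsilon/2.$$
By \eqref{small}, the same event has probability at most $\beta$ under the product of the marginals of $U$ and $Y$. Data processing for relative entropy now yields
$$I(U;Y)\ge\alpha\log\frac1\beta-1\ge(1-\eta-\epsilon)\,dk.$$
Finally, if $U$ takes $M$ values, then $\alpha\le\sum_uq'(\mathcal G\cap\mathcal H_u)\le M\beta$. This is the bound on the rank.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T3}]
Call the $j$ largest blocks of $\sigma$ hubs, and attach every other block to a hub. This defines a partition $\pi$ with $j$ blocks. The hubs run a code for $q^\pi$ and then send the other blocks their outputs. By \eqref{sandwich}, $S(q^\sigma)\le\Cut_j(q)+d_j(\sigma)k$.

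To use the tolerance, fix a tuple $y_0$ and take $q'=(1-\eta)q+\eta\mathbf 1_{y_0}$. One supernode marks each letter independently with probability $1-\eta$ and announces the marks, at a total rate of at most $m$. The marked letters are filled in order from a code for $q^\sigma$ of length $\lceil(1-\eta)n+n^{2/3}\rceil$, which is long enough with probability tending to one. The other letters are set to $y_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T4}]
We use the one-shot soft covering lemma \cite{Hayashi}, \cite[Sec.~VII]{Cuff}. Let $(U,Y)$ have joint law $p$, with $Y\sim q$, and put $\imath=\log\frac{p(Y|U)}{q(Y)}$. If $U_1,\dots,U_M$ are independent copies of $U$, the lemma states that for every $\tau$
$$\E\Big\|\frac1M\sum_{a=1}^Mp(\cdot|U_a)-q\Big\|\le\Pr(\imath>\tau)+\frac12\sqrt{2^\tau/M}.$$
Let $\delta=\eta/(6m)$, $\tau=2(c+1)/\delta$ and $M=\lceil2^\tau\delta^{-2}\rceil$. Fix a node $i$, write $y^{(-i)}$ for the other coordinates, and let $U$ attain the cost of the cut that isolates $i$. The negative part of $\imath$ has mean at most one, so $\Pr(\imath>\tau)\le(c+1)/\tau$. Hence some mixture $\tilde q$ of $M$ pmfs, each a product across this cut, satisfies $\|\tilde q-q\|\le\delta$.

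The conditional laws $\tilde q(y^{(-i)}|y^{(i)})$ are mixtures of $M$ fixed pmfs. By the usual volume bound, the set of such mixtures has a $\delta$-net $\{\nu_z\}$ with at most $(1+1/\delta)^M$ elements. Let $\phi_i(y^{(i)})$ be the index of a nearest element, chosen arbitrarily when $\tilde q(y^{(i)})=0$. Define
$$q^*(y)=q(y^{(i)})\,\nu_{\phi_i(y^{(i)})}(y^{(-i)}).$$
We pass from $q$ to $q^*$ by moving to $\tilde q$, rounding the conditional law, and restoring the marginal of $Y^{(i)}$. Each step costs at most $\delta$, so $\|q-q^*\|\le3\delta$.

Let $W_i$ be the Markov kernel that redraws $y^{(i)}$ from its marginal under $q$, conditioned on the current value of $\phi_i$. It leaves $q^*$ invariant. Kernels do not increase total variation distance, so $\|W_iq-q\|\le6\delta$. For the same reason, $q'=W_1\cdots W_mq$ satisfies $\|q'-q\|\le6m\delta=\eta$.

To generate $q'$, node 1 privately draws $Y\sim q$ and sends $\phi_i(Y^{(i)})$ to node $i$. Every node then draws its output conditioned on its index. Since $1/\delta\ge6m$, the sum rate is at most
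$$mM\log(1+1/\delta)\le2^\tau\delta^{-4}\le2^{\tau+2/\delta}=2^{12m(c+2)/\eta}.$$
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollaries \ref{C1} and \ref{C2}]
Corollary \ref{C1} follows from Theorems \ref{T1}--\ref{T3}, since $\epsilon$ is arbitrary. In Corollary \ref{C2}, the upper bound is Theorem \ref{T4}, and the case $\eta=0$ follows from Theorem \ref{T1}.

For the lower bound, take $q$ from Theorem \ref{T2} with $j=2$, $\epsilon=1/6$ and $k=\lfloor2^{(c-1)/(2\eta K)}\rfloor$. This $k$ is large when $c$ is. Add a symbol $\bot$ to every alphabet, and let
$$\bar q=2\eta\,q+(1-2\eta)\mathbf 1_{(\bot,\dots,\bot)}.$$
Every cut of $\bar q$ costs at most $1+2\eta K\log k\le c$.

Suppose that $\|q'-\bar q\|\le\eta$. Then $\theta=q'([N]^m)$ lies in $[\eta,3\eta]$. Let $q''$ be $q'$ conditioned on $[N]^m$. We have
$$\eta\le\sum_{y\in[N]^m}\min\{\theta q''(y),2\eta q(y)\}\le3\eta\big(1-\|q''-q\|\big).$$
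So $\|q''-q\|\le2/3$, and Theorem \ref{T2} gives $C(q'')\ge k/6$. A variable $U$ that separates $q'$ still separates it after conditioning on the product set $[N]^m$. The chain rule then gives $I(U;Y)\ge\theta C(q'')$. By \eqref{conv} and the inequality $\eta\ge2^{-1/\eta}$, for large $c$,
$$S_\eta(\bar q)\ge\eta k/6\ge2^{c/(4K\eta)}.$$
\end{IEEEproof}

\appendices
\section{}\label{AA}
Here we verify \eqref{conv}, following \cite{Wyner,Cuff,LXC}. Take a code of length $n$ and sum rate $R$, and let $\mathbf M$ be the list of all its messages. Given the earlier messages, each message constrains only the randomness of its sender. The outputs of the nodes are therefore independent given $\mathbf M$. With $J$ uniform on $[n]$ and independent of the code, $U=(\mathbf M,J)$ separates the law of $\widehat Y_J$, and
$$I(U;\widehat Y_J)\le H(\widehat Y_J)-\tfrac1nH(\widehat Y_{1:n}|\mathbf M)\le H(\widehat Y_J)-\tfrac1nH(\widehat Y_{1:n})+R.$$
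As the error of the code vanishes, both $H(\widehat Y_J)$ and $\frac1nH(\widehat Y_{1:n})$ tend to $H(q)$ \cite[Lemma 2.7]{CK}. Carath\'eodory's theorem bounds the alphabet of $U$ independently of $n$, and a convergent subsequence gives $C(q)\le R$.

\section{}\label{AB}
Here we prove (B). We split each set into pieces on which a few coordinates are fixed and the rest are nearly uniform. This is the decomposition used in \cite{GLMWZ} and in the spread approximation method \cite{KZ}.

Let $\lambda=2^{1/k}$ and start with $A=A_i$. While $|A|\ge2^{-k}|A_i|$, choose a largest set $J$ of coordinates for which some value $v$ satisfies
$$|\{\omega\in A:\omega_J=v\}|\ge(\lambda/\ell)^{|J|}|A|.$$
The empty set always qualifies. Remove the piece $\{\omega\in A:\omega_J=v\}$ from $A$, and call the coordinates in $J$ \emph{fixed} on this piece. The piece has at most $\ell^{-|J|}|\Omega|$ points, and $|A|\ge2^{-2k-1}|\Omega|$. Hence $|J|\le k(2k+1)$. By maximality, a uniform point of the piece takes any given value on any $h$ unfixed coordinates with probability at most $(\lambda/\ell)^h$.

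The leftover sets have total probability at most $m2^{-k}$, so we may condition on one piece for each node of $T$. Each position of a counter of $T$ involves two coordinates, one at each end. There are three kinds of positions.
\begin{itemize}
\item Those with both coordinates fixed add a nonnegative constant to their counter.
\item There are $O(k^2)$ positions with exactly one coordinate fixed. Each agrees with probability at most $\lambda/\ell$, so with probability $1-O(1/k)$ none does.
\item The remaining positions, $\ell-O(k^2)$ for each counter, are called \emph{free}.
\end{itemize}
Fix $h$, and take $h$ distinct free positions from the counters of $T$. Suppose that node $i$ holds $h_i$ of their $2h$ coordinates. For $v\in[\ell]^h$, let $\rho_i(v)$ be $\ell^{h_i}$ times the probability that these $h_i$ coordinates take the values prescribed by $v$. With $V$ uniform on $[\ell]^h$, independence of the nodes gives
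$$\Pr(\text{all $h$ positions agree})=\ell^{-h}\,\E\prod_{i\in T}\rho_i(V).$$
Now $0\le\rho_i\le\lambda^h$ and $\E\rho_i(V)=1$, so $\E|\rho_i(V)-1|\le2(\lambda^h-1)\to0$. The probability above is thus $(1+o(1))\ell^{-h}$, uniformly in the positions and the pieces.

It follows that every mixed factorial moment of the numbers of free agreements in the $rt$ counters tends to one. By the method of moments \cite[Ch.~6]{JLR}, these numbers converge in law, and hence in total variation, to independent Poisson variables of mean one. The convergence is uniform, since it holds along every sequence of choices of pieces.

Up to an error $o(1)$, the vectors $x_{T,1},\dots,x_{T,t}$ are therefore independent, and each has the law of $z+P$ for some constant $z\in\mathbb Z^r_{\ge0}$. By \eqref{shift} and Hoeffding's inequality, $\Pr(E_T)\le\exp(-t\kappa^2/8)+o(1)\le\delta$.

\section{}\label{AC}
Here we derive (C) from (B). Fix a group $T$ and a node $i\in T$. A \emph{section} is a function on $\Omega$ obtained from $\mathbf 1_{E_T}$ by fixing the points of the other $j$ nodes. A \emph{test} is an average of $h=\lceil\delta^{-2}\ln(2|\Omega|)\rceil$ sections. As in \cite{LY}, every convex combination of sections is within $\delta$ of some test at all points of $\Omega$. Indeed, sampling $h$ sections from the combination fails with probability at most $2|\Omega|\exp(-2h\delta^2)<1$.

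Call a set \emph{thin} if it has fewer than $2^{-k-1}|\Omega|$ points and has the form $\{\phi>\theta\}$ for a test $\phi$ and a real $\theta$. Over all $T$ and $i$, the number of thin sets is at most
$$m2^m(h+2)|\Omega|^{jh}=2^{O(\ell^2\log^2\ell)}.$$
The map $g_i$ sends $\delta L$ or more elements into a given thin set with probability at most $(N2^{-k-1})^{\lceil\delta L\rceil}\le2^{-\delta\ell^3}$. So, with probability tending to one, this happens for no $i$ and no thin set. Assume that this is the case.

Order the nodes of $T$. Let the first $a$ of them use $\omega_i=g_i(y^{(i)})$ with $y^{(i)}$ uniform on a set of size $L$, and let the others be as in (B), all independently. We show by induction on $a$ that in every such situation
$$\Pr(E_T)\le\delta_a:=(1+3a)\delta.$$
For $a=0$ this is (B). For the step from $a$ to $a+1$, let $i$ be the $(a+1)$-th node, fix the laws of the others, and put $\phi_0(\omega)=\Pr(E_T|\omega_i=\omega)$. The set $\{\phi_0>\delta_a\}$ has fewer than $2^{-k-1}|\Omega|$ points, since otherwise using it as $A_i$ would contradict the induction hypothesis. Take a test $\phi$ within $\delta$ of $\phi_0$. Then $\{\phi>\delta_a+\delta\}$ is contained in $\{\phi_0>\delta_a\}$ and is therefore thin. Outside this thin set, $\phi_0\le\delta_a+2\delta$. Hence the average of $\phi_0\circ g_i$ over any set of size $L$ is at most $\delta_a+3\delta$.

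Finally, $\delta_{j+1}\le4m\delta$, which proves (C).

\end{document}
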